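# Greedy Bases, Almost Greedy Bases, and Dual Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the existence of a greedy or almost greedy basis passes from a reflexive Banach space to its dual, and we determine the fundamental functions $\varphi$ for which it always does. For greedy bases, and also for almost greedy bases, these are exactly the functions with the upper regularity property. In contrast, a greedy basis of a reflexive space guarantees an almost greedy basis of its dual precisely when $\varphi(n)=o(n)$. We also show that any space with an almost greedy basis failing upper regularity has an almost greedy basis, with an equivalent fundamental function, whose dual basis is not almost greedy.

*AMS classification*: 46B15, 46B10, 41A65.

## 1. Introduction

Let $(e_n)$ be a basis of a Banach space $X$, and let $G_m(x)$ be the sum of the $m$ terms of the expansion of $x$ whose coefficients are largest in modulus, ties being broken by the index. Following Konyagin and Temlyakov [11], the basis is *greedy* if

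$$\|x-G_m(x)\|\le C\|x-y\| \tag{1.1}$$

whenever $y$ is a linear combination of $m$ basis vectors, and *quasi-greedy* if $\|G_m(x)\|\le C\|x\|$. It is *almost greedy* if (1.1) holds whenever $y$ is a sum of at most $m$ terms of the expansion of $x$.

Dilworth, Kalton, Kutzarova, and Temlyakov [8] related the duality of these properties to the *fundamental function* $\varphi(n)=\sup_{|A|\le n}\|\sum_{k\in A}e_k\|$. This function has the *upper regularity property* (URP) if $\varphi(rn)\le\frac12r\varphi(n)$ for some integer $r>2$ and all $n$. They proved that under the URP both greediness and almost greediness pass to the dual basis $(e_n^*)$. For each $\varphi$ failing the URP they constructed a greedy basis whose dual basis is not greedy [8, Examples 5.8 and 5.10]. Other failures of duality appear in [9] and [13].

These examples concern particular bases. Does the fault lie with the basis or with the space? In other words, can duality be restored by choosing another basis? When $\varphi(n)\asymp n$ there is a familiar obstruction: Tsirelson's space has a greedy basis, while its dual has no almost greedy basis (see [7], [2]). We know of no earlier result on this question for functions that fail the URP but are $o(n)$, such as $n/\log(en)$.

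Theorem 5.4 gives the answer for every $\varphi$. Consider reflexive spaces $X$ with a basis whose fundamental function is equivalent to $\varphi$.

- A greedy basis of $X$ guarantees a greedy basis of $X^*$ if and only if $\varphi$ has the URP.
- An almost greedy basis of $X$ guarantees an almost greedy basis of $X^*$ if and only if $\varphi$ has the URP.
- A greedy basis of $X$ guarantees an almost greedy basis of $X^*$ if and only if $\varphi(n)=o(n)$.

Nothing is assumed about the fundamental function of the basis of $X^*$. For the second statement we prove more: when $\varphi(n)=o(n)$ fails the URP, we construct $X$ so that no infinite-dimensional complemented subspace of $X^*$ has an almost greedy basis.

A change of basis can also destroy duality. Theorem 3.3 shows that this can be done, without changing the order of the fundamental function, in every space with an almost greedy basis failing the URP. Thus the hypothesis used in [8] is sharp in each individual space.

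Our changes of basis adapt the method of Dilworth, Kalton, and Kutzarova [7], developed further in [3] and [1]. That method starts from a complemented symmetric or subsymmetric sequence. Here we do without such a sequence, and we must also control the dual basis. The counterexamples combine a periodic version of [8, Example 5.8] with a diagonal construction of the kind used in [6]. In the conditional example we also use the classical device of encoding an operator by four subspaces (see [10]).

Scalars are real, and bases are seminormalized Schauder bases. We write $A<B$ if $\max A<\min B$, and $x^*\otimes y$ for the operator $x\mapsto x^*(x)y$. The symbol $\lesssim$ denotes inequality up to a constant, and $\operatorname{Ave}$ denotes the average over all choices of signs. For other notation see [12].

## 2. Fundamental Functions and Almost Greedy Bases

Call $\varphi:\mathbf N\to[1,\infty)$ a *growth function* if $\varphi(1)=1$ and both $\varphi$ and

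$$\psi(n):=n/\varphi(n)$$

are nondecreasing. Every fundamental function is a multiple of a growth function [8, Section 3]. A *$\varphi$-basis* is a basis whose fundamental function is equivalent to $\varphi$. The URP is invariant under equivalence.

Let $(e_n)$ be a basis with fundamental function $\theta$. It is *democratic* if $\|\sum_{n\in A}e_n\|\gtrsim\theta(|A|)$, and *bidemocratic* if $\|\sum_{n\in A}e_n^*\|\lesssim|A|/\theta(|A|)$. By convexity,

$$\Big\|\sum_{n\in A}c_ne_n\Big\|\le2\theta(|A|)\max_{n\in A}|c_n|. \tag{2.1}$$

Let $\alpha_m(x)$ be the $m$th largest of the numbers $|e_n^*(x)|$. We collect the known results that we need.

**Theorem 2.1.** *Let $(e_n)$ be a basis with fundamental function $\theta$.*

(1) *It is greedy if and only if it is unconditional and democratic* [11]. *It is almost greedy if and only if it is quasi-greedy and democratic* [8, Theorem 3.3].

(2) *If it is almost greedy, then $\alpha_m(x)\lesssim\|x\|/\theta(m)$* [8, Lemma 3.2].

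(3) *If it is quasi-greedy, then $\|\sum_{n\in A}\pm e_n\|\asymp\|\sum_{n\in A}e_n\|$* [8, Lemma 2.1].

(4) *Suppose it is almost greedy. Then $(e_n^*)$ is almost greedy if and only if $(e_n)$ is bidemocratic. This holds if $\theta$ has the URP. If it holds and $\theta(n)\asymp n$, then $(e_n)$ is equivalent to the unit vector basis of $\ell_1$* [8, Theorem 5.4, Proposition 4.4, and Corollary 5.7].

We shall repeatedly use the fact that, for any seminorm $p$,

$$\operatorname{Ave}\,p\Big(\sum_l\varepsilon_lx_l\Big)\ge\max_lp(x_l). \tag{2.2}$$

**Lemma 2.2.** *If $\varphi$ fails the URP, then for all $r,M\in\mathbf N$ there is an integer $a\ge M$ with $\psi(ra)\le2\psi(a)$. In particular, $\varphi$ is unbounded.*

**Proof.** There is an $n$ with $\psi(3rMn)<2\psi(n)$. Take $a=Mn$. Then also $\varphi(ra)\ge r/2$. ■

The next criterion is related to [1, Proposition 2.9].

**Lemma 2.3.** *Let $(f_i)$ be a basis with $\|\sum_{i\in A}f_i\|\le C\varphi(|A|)$. Suppose that, whenever $\|x\|\le1$ and $m\in\mathbf N$, there is a linear combination $y$ of at most $3m$ basis vectors such that*

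$$\|y\|\le C,\qquad\sup_i|f_i^*(x-y)|\le C/\varphi(m).$$

*Then $(f_i)$ is an almost greedy $\varphi$-basis.*

**Proof.** We have $\alpha_{3m+1}(x)\le C\|x\|/\varphi(m)$. Since $\varphi(6m)\le6\varphi(m)$, it follows that $\alpha_m(x)\lesssim\|x\|/\varphi(m)$. Hence $(f_i)$ is a democratic $\varphi$-basis. If $\|x\|\le1$, the vector

$$G_m(x)-y=(x-y)-(x-G_m(x))$$

has at most $4m$ nonzero coefficients, each of modulus $\lesssim1/\varphi(m)$. By (2.1), $\|G_m(x)\|\lesssim1$. ■

## 3. Changes of Basis

Suppose $X=U\oplus V$, where $V=\{0\}$ is allowed, and let $P_U,P_V$ be the associated projections. Let $(u_i)$ be a bidemocratic almost greedy $\varphi$-basis of $U$, and extend each $u_i^*$ by zero on $V$. Partition $\mathbf N$ into intervals $I_1<I_2<\cdots$ whose lengths $n_j$ satisfy

$$n_{j+1}\ge2n_j,\qquad\sum_{j\le J}\varphi(n_j)\lesssim\varphi(n_J). \tag{3.1}$$

The sequences

$$v_j=\frac1{\varphi(n_j)}\sum_{i\in I_j}u_i,\qquad v_j^*=\frac1{\psi(n_j)}\sum_{i\in I_j}u_i^*$$

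are bounded and biorthogonal. We shall replace them by bounded biorthogonal sequences

$$w_j\in V+\operatorname{span}(v_k),\qquad w_j^*\in U^\perp+\operatorname{span}(v_k^*).$$

Put $d_j=w_j-v_j$ and $d_j^*=w_j^*-v_j^*$, and define

$$f_i=u_i+\frac{d_j}{\psi(n_j)},\qquad f_i^*=u_i^*+\frac{d_j^*}{\varphi(n_j)},\qquad i\in I_j.$$

**Proposition 3.1.** *Suppose that the operators*

$$R_J=\sum_{j\le J}(w_j^*\otimes w_j-v_j^*\otimes v_j)$$

*converge strongly to $P_V$. Then $(f_i)$ is an almost greedy $\varphi$-basis of $X$ with dual basis $(f_i^*)$. If also $\sum_{j\le J}\psi(n_j)\lesssim\psi(n_J)$, then $(f_i)$ is bidemocratic.*

**Proof.** For $i\in I_j$ let $\bar u_i=u_i-v_j/\psi(n_j)$ and $\bar u_i^*=u_i^*-v_j^*/\varphi(n_j)$. Both families sum to zero over $I_j$, and $w_k^*(\bar u_i)=\bar u_i^*(w_k)=0$ for all $k$. Moreover, $\bar u_i^*(\bar u_l)$ equals $\delta_{il}-1/n_j$ if $l\in I_j$, and zero otherwise. It follows that $f_i^*(f_l)=\delta_{il}$, that

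$$\sum_{i\in I_j}f_i=\varphi(n_j)w_j,\qquad\sum_{i\in I_j}f_i^*=\psi(n_j)w_j^*, \tag{3.2}$$

and that

$$\sum_{i\le\max I_J}f_i^*\otimes f_i=\sum_{i\le\max I_J}u_i^*\otimes u_i+R_J.$$

The right-hand side converges strongly to the identity. For an interval $A\subset I_j$, the operator $\sum_{i\in A}(f_i^*\otimes f_i-u_i^*\otimes u_i)$ equals

$$\frac{\sum_{i\in A}u_i^*}{\psi(n_j)}\otimes d_j+d_j^*\otimes\frac{\sum_{i\in A}u_i}{\varphi(n_j)}+\frac{|A|}{n_j}\,d_j^*\otimes d_j,$$

which is uniformly bounded. Thus $(f_i)$ is a basis. It is seminormalized because $(f_i)$ and $(f_i^*)$ are bounded.

Fix $m$, and let $J\ge0$ be the number of indices $j$ with $n_j\le m$. If $|A|=m$, then

$$\sum_j\frac{|A\cap I_j|}{\psi(n_j)}\le\sum_{j\le J}\varphi(n_j)+\frac m{\psi(m)}\lesssim\varphi(m),$$

so $\|\sum_{i\in A}f_i\|\lesssim\varphi(m)$. Under the additional hypothesis we may exchange $\varphi$ and $\psi$ to obtain $\|\sum_{i\in A}f_i^*\|\lesssim\psi(m)$, which gives bidemocracy.

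Now let $\|x\|\le1$, and let $g=\sum_{i\in B}u_i^*(x)u_i$ be the $m$th greedy sum of $P_Ux$. Set

$$y=\sum_{i\in B}u_i^*(x)f_i+\sum_{j\le J}d_j^*(x)w_j.$$

By (3.1) and (3.2), $y$ involves at most $3m$ of the $f_i$. For $i\in I_j$ we have

$$f_i^*(x-y)=\begin{cases}u_i^*(x-g),&j\le J,\\ u_i^*(x-g)+d_j^*(x)/\varphi(n_j),&j>J.\end{cases}$$

Hence $|f_i^*(x-y)|\lesssim1/\varphi(m)$ by Theorem 2.1(2). Finally,

$$y=g+R_Jx-\sum_{j\le J}v_j^*(x-g)d_j+\sum_{j>J}v_j^*(g)d_j.$$

The first two terms are uniformly bounded, and

$$\sum_{j\le J}|v_j^*(x-g)|\lesssim\sum_{j\le J}\frac{\varphi(n_j)}{\varphi(m)}\lesssim1,\qquad\sum_{j>J}|v_j^*(g)|\le\frac1{\psi(m)}\sum_{i\in B}|u_i^*(x)|\lesssim1.$$

So Lemma 2.3 applies. ■

We first use this construction to restore duality.

**Theorem 3.2.** *Suppose $X$ has a greedy $\varphi$-basis and $\varphi(n)=o(n)$. Then $X$ has an almost greedy $\varphi$-basis whose dual basis is almost greedy.*

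**Proof.** We may assume that the given basis $(e_n)$ is 1-unconditional. A bounded growth function has the URP, so we may also assume that $\varphi$ is unbounded. Choose $(n_j)$ so that $\varphi(n_{j+1})\ge2\varphi(n_j)$ and $\psi(n_{j+1})\ge2\psi(n_j)$. Choose an increasing $L:\mathbf N\to\mathbf N$ with

$$L(k)\ge n_1+\cdots+n_{2k},\qquad\psi(L(k))\ge k.$$

By the Brunel–Sucheston theorem [4], there are a 1-subsymmetric sequence $(s_i)$ and a subsequence $(u_i)$ of $(e_{2n})$ such that

$$(u_i)_{i\in A}\text{ is 2-equivalent to }(s_i)_{i\in A}\quad\text{whenever }|A|\le L(\min A). \tag{3.3}$$

Recall that a 1-subsymmetric basis is bidemocratic, and that its averaging projections over successive intervals have norm at most $2$ (see [12, Propositions 3.a.4 and 3.a.6] and [3, Section 3]).

Let $|A|=m$ and $A'=\{i\in A:i>\psi(m)\}$. If $A'$ is nonempty, then $L(\min A')>m$. Hence (3.3) and unconditionality give $\|\sum_{i\in A'}u_i^*\|\lesssim\psi(m)$. Since $|A\setminus A'|\le\psi(m)$, the same estimate holds for $A$. Thus $(u_i)$ is a bidemocratic greedy $\varphi$-basis of its closed span $U$.

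Let $(b_k)$ list the remaining $e_n$, and let $V$ be their closed span. Set

$$(w_{2k-1},w_{2k-1}^*)=(b_k,b_k^*),\qquad(w_{2k},w_{2k}^*)=(v_k,v_k^*).$$

Then

$$R_J=\sum_{k\le\lceil J/2\rceil}b_k^*\otimes b_k-\sum_{J/2<k\le J}v_k^*\otimes v_k.$$

The first sum converges strongly to $P_V$. The second is the coordinate projection onto $A=\bigcup_{J/2<k\le J}I_k$, followed by an averaging projection. As $|A|\le L(\min A)$, it is uniformly bounded by (3.3). It eventually vanishes on each $e_n$, so it converges strongly to zero. Proposition 3.1 and Theorem 2.1(4) finish the proof. ■

The same construction can be used to destroy duality.

**Theorem 3.3.** *Suppose $X$ has an almost greedy $\varphi$-basis and $\varphi$ fails the URP. Then $X$ has an almost greedy $\varphi$-basis whose dual basis is not almost greedy.*

**Proof.** If the given basis $(u_i)$ is not bidemocratic, there is nothing to prove. Otherwise take $U=X$. By Lemma 2.2 there are integers $a_k$ with

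$$\psi(2^{k+1}a_k)\le2\psi(a_k),\qquad\varphi(a_{k+1})\ge2\varphi(2^ka_k).$$

Index the intervals lexicographically by pairs $(k,l)$ with $1\le l\le k$, and put $n_{k,l}=2^la_k$. Then

$$\sum_{s\le l}\varphi(n_{k,s})\le2n_{k,l}/\psi(a_k)\le4\varphi(n_{k,l}).$$

Together with the growth of $\varphi(a_k)$, this gives (3.1). With $v_{k,0}=0$, define

$$w_{k,l}=v_{k,l}-v_{k,l-1},\qquad w_{k,l}^*=\sum_{s=l}^kv_{k,s}^*.$$

These sequences are biorthogonal. They are bounded, since $w_{k,l}^*$ has at most $2^{k+1}a_k$ nonzero coefficients, each at most $1/\psi(a_k)$. Telescoping gives $R_{(k,l)}=w_{k,l+1}^*\otimes v_{k,l}$, where $w_{k,k+1}^*=0$. These operators converge strongly to zero, so Proposition 3.1 applies.

Let $A_k=\bigcup_lI_{k,l}$. By (3.2),

$$\Big\|\sum_{i\in A_k}f_i^*\Big\|\gtrsim\sum_{i\in A_k}f_i^*(v_{k,k})=\sum_{l=1}^k\psi(n_{k,l})\ge k\psi(a_k).$$

Each interval has even length, so

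$$\Big\|\sum_{i\in A_k}(-1)^if_i^*\Big\|=\Big\|\sum_{i\in A_k}(-1)^iu_i^*\Big\|\lesssim\psi(a_k).$$

By Theorem 2.1(3), $(f_i^*)$ is not even quasi-greedy. ■

Combining these two theorems with Theorem 2.1(4), we obtain the following.

**Corollary 3.4.** *Let $X$ have a greedy $\varphi$-basis.*

(1) *Every almost greedy $\varphi$-basis of $X$ has an almost greedy dual basis if and only if $\varphi$ has the URP.*

(2) *Some almost greedy $\varphi$-basis of $X$ has an almost greedy dual basis if and only if $\varphi(n)=o(n)$ or $X$ is isomorphic to $\ell_1$.*

## 4. Two Reflexive Spaces

Throughout this section $\varphi$ fails the URP and $\varphi(n)=o(n)$. Thus both $\varphi$ and $\psi$ tend to infinity.

Let $T$ be Tsirelson's space [5]. It is reflexive, its basis $(t_j)$ is normalized and 1-unconditional, and

$$\|z\|_T\ge\frac12\sum_{l=1}^r\|E_lz\|_T\qquad\text{if }r\le E_1<\cdots<E_r, \tag{4.1}$$

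where $Ez$ denotes the restriction of $z$ to $E$.

Put $N_0=1$. Using Lemma 2.2, choose integers $a_k$ and $N_k$ successively so that

$$a_k\ge N_{k-1},\quad\psi(2^ka_k)\le2\psi(a_k),\quad\psi(N_k)\ge2^ka_k,\quad\varphi(N_k)\ge2\varphi(N_{k-1}).$$

Then also $N_k\ge2^ka_k$ and $\psi(N_k)\ge2\psi(N_{k-1})$.

A *$k$-interval* is a set $\{sN_k+p:1\le p\le N_k\}$, where $s\ge0$ is an integer. We call $p$ the *position* of $sN_k+p$. A finite set is *$k$-admissible* if, whenever it meets a $k$-interval in exactly $r$ points, all these points have position at least $r$. Every finite set has a $k$-admissible subset containing at least half of its elements: keep the last $\lceil r/2\rceil$ points in each interval. For $x\in c_0$ define

$$\mu_k(x)=\sup\Big\{\frac1{\psi(m)}\sum_{n\in A}|x_n|:\ N_{k-1}\le m\le N_k,\ |A|\le m,\ A\text{ is }k\text{-admissible}\Big\}.$$

Let $(D_j)$ run periodically through the four operators on $c_0$ which send $x$ to

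$$(x_{2s-1})_s,\qquad(x_{2s})_s,\qquad(x_{2s-1}-x_{2s})_s,\qquad(x_{2s}-x_{2s+1})_s.$$

Partition $\mathbf N$ into intervals $F_1<F_2<\cdots$ with $|F_j|=j$, and put

$$\nu_k(x)=\frac1{\psi(N_k)}\sup_{|A|\le N_k}\sum_{s\in A}|(D_jx)_s|,\qquad k\in F_j.$$

For $\tau\in\{0,1\}$ define

$$\rho_j(x)=\max_{k\in F_j}\mu_k(x)+\tau\sum_{k\in F_j}\nu_k(x),\qquad\|x\|=\Big\|\sum_j\rho_j(x)t_j\Big\|_T.$$

Let $X_\tau$ consist of those $x\in c_0$ for which $(\rho_j(x))\in T$. Each $\rho_j$ is an equivalent norm on $c_0$, and $X_\tau$ is the diagonal of the $T$-sum of the spaces $(c_0,\rho_j)$. In particular, it is a Banach space.

The definitions give

$$\sum_{n\in A}|x_n|\le\psi(m)\|x\|\qquad\text{if }N_{k-1}\le m\le N_k,\ |A|\le m,\ A\text{ is }k\text{-admissible}. \tag{4.2}$$

Consequently the $m$th largest coordinate of $x$ satisfies

$$\alpha_m(x)\le2\|x\|/\varphi(m). \tag{4.3}$$

For upper bounds, summing geometric series gives

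$$\sum_{l<k}(\mu_l(x)+\nu_l(x))\le6\varphi(N_{k-1})\|x\|_\infty,\qquad\sum_{l>k}\mu_l(x)+\sum_{l\ge k}\nu_l(x)\le\frac{4\|x\|_1}{\psi(N_k)}. \tag{4.4}$$

Thus, for every $k$,

$$\|x\|\le\mu_k(x)+6\varphi(N_{k-1})\|x\|_\infty+4\|x\|_1/\psi(N_k). \tag{4.5}$$

Let $(e_n)$ be the unit vectors. We have $\mu_k(\sum_{n\in A}\pm e_n)\le\varphi(|A|)$. Choosing $k$ with $N_{k-1}\le|A|\le N_k$, we obtain

$$\Big\|\sum_{n\in A}\pm e_n\Big\|\le11\varphi(|A|). \tag{4.6}$$

For $\eta>0$ let $x^{[\eta]}$ have coordinates $c(x_n)$, where $c(t)=\max(-\eta,\min(t,\eta))$. Both $c(t)$ and $t-c(t)$ are 1-Lipschitz and vanish at zero. Hence

$$\rho_j(x^{[\eta]})\le\rho_j(x),\qquad\rho_j(x-x^{[\eta]})\le\rho_j(x). \tag{4.7}$$

**Proposition 4.1.** *The spaces $X_0$ and $X_1$ are reflexive. The unit vectors form a greedy $\varphi$-basis of $X_0$ and an almost greedy $\varphi$-basis of $X_1$.*

**Proof.** Let $S_nx$ be the restriction of $x$ to the first $n$ coordinates. The sequence $D_j(x-S_nx)$ is obtained from $D_jx$ by replacing some entries by zero and at most one by $-x_{n+1}$. Therefore

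$$\rho_j(x-S_nx)\le\rho_j(x)+\|x\|_\infty\sum_{k\in F_j}\frac1{\psi(N_k)}.$$

The right-hand side defines an element of $T$, and the left-hand side tends to zero for each $j$. Hence $S_nx\to x$, and $(e_n)$ is a basis.

If $\|x\|\le1$, take $y=x-x^{[\eta]}$ with $\eta=2/\varphi(m)$. By (4.3), (4.6), and (4.7), the hypotheses of Lemma 2.3 hold. When $\tau=0$ the basis is also unconditional.

A bounded sequence in $X_\tau$ has a subsequence converging coordinatewise to some $x$. By (4.3), $x\in c_0$. Each $\rho_j$ is lower semicontinuous under coordinatewise convergence and $(t_j)$ is boundedly complete, so $x\in X_\tau$. Since $(t_j)$ is shrinking, every functional on the $T$-sum is a norm limit of functionals depending on finitely many summands. On $X_\tau$ these are given by elements of $\ell_1$. The subsequence therefore converges weakly to $x$. ■

Call a bounded sequence $(y_n)$ *slow* if for every $\delta>0$ there are $r,M\in\mathbf N$ such that

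$$\Big\|\sum_{n\in A}\pm y_n\Big\|\le\delta r\qquad\text{whenever }|A|=r\text{ and }A>M.$$

Slow sequences are weakly null, and slowness passes to subsequences and to images under bounded operators. By (4.6), $(e_n)$ is slow.

**Lemma 4.2.** *If $(y_n)$ is slow in $X_\tau$, then $\sup_n\|y_n^{[\eta]}\|\to0$ as $\eta\to0$. In particular, if also $\|y_n\|_\infty\to0$, then $\|y_n\|\to0$.*

**Proof.** Put $p_E(x)=\|\sum_{j\in E}\rho_j(x)t_j\|_T$. We claim that $\sup_np_{(J,\infty)}(y_n)\to0$ as $J\to\infty$. Otherwise this supremum exceeds some $2\delta>0$ for all $J$. Take $r$ and $M$ corresponding to $\delta$. Since $p_{(J,\infty)}(y_n)\to0$ for each $n$, we can choose $M<n_1<\cdots<n_r$ and finite sets $r\le E_1<\cdots<E_r$ with $p_{E_l}(y_{n_l})>2\delta$. By (4.1) and (2.2),

$$\operatorname{Ave}\Big\|\sum_{l=1}^r\varepsilon_ly_{n_l}\Big\|\ge\frac12\sum_{l=1}^rp_{E_l}(y_{n_l})>\delta r,$$

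a contradiction. By (4.7), $\|y_n^{[\eta]}\|\le C_J\eta+p_{(J,\infty)}(y_n)$, where $C_J$ depends only on $J$. The lemma follows. ■

The failure of the URP enters through the next lemma.

**Lemma 4.3.** *Suppose $(f_i^*)\subset X_\tau^*$ satisfies*

$$\sum_{i\in B}|f_i^*(x)|\le C\psi(|B|)\|x\| \tag{4.8}$$

*for all $x$ and all finite nonempty $B$. Put $h(n)=\sup_i|f_i^*(e_n)|$.*

(1) *For each $\delta>0$, the intervals contained in $\{n:h(n)>\delta\}$ have bounded length.*

(2) *For each $m$, $\ \limsup_n\sup_{|B|\le m}\sum_{i\in B}|f_i^*(e_n)|\le44C$.*

**Proof.** (1) When $h(n)>\delta$, choose $i(n)$ with $|f_{i(n)}^*(e_n)|>\delta$. If $r$ indices $n$ have the same $i(n)$, then (4.6) gives $\delta r\le11C\varphi(r)$. Since $\psi\to\infty$, this bounds $r$ by a constant $L$.

Suppose $h>\delta$ on a $k$-interval $\{sN_k+p:1\le p\le N_k\}$, and consider

$$\xi=\sum_{a_k<p\le2^ka_k}\frac{\varepsilon_p}{\varphi(p)}e_{sN_k+p}.$$

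If a $k$-admissible set meets this interval in $r$ points, the sum of $|\xi_n|$ over it is at most $r/\varphi(r)=\psi(r)$. Hence $\mu_k(\xi)\le1$. Also $\|\xi\|_\infty\le1/\varphi(N_{k-1})$ and $\|\xi\|_1\le\psi(N_k)$, so $\|\xi\|\le11$ by (4.5). On the other hand,

$$\|\xi\|_1=\sum_{a_k<p\le2^ka_k}\frac{\psi(p)}p\ge\frac k2\psi(a_k).$$

Let $B=\{i(n):\xi_n\ne0\}$. By (2.2) and (4.8),

$$\frac{\delta k}2\psi(a_k)\le L\operatorname{Ave}\sum_{i\in B}|f_i^*(\xi)|\le11LC\psi(2^ka_k)\le22LC\psi(a_k).$$

This bounds $k$. Every interval of length $2N_k$ contains a $k$-interval, so (1) follows.

(2) Suppose the upper limit exceeds $2t>0$. Since $(e_n)$ is weakly null, we can find infinitely many $n$ and pairwise disjoint sets $B_n$ such that $|B_n|\le m$ and $\sum_{i\in B_n}|f_i^*(e_n)|>t$. Choose $a$ with $\psi(ma)\le2\psi(a)$. Let $A$ consist of $a$ of these indices $n$, and let $B=\bigcup_{n\in A}B_n$. Then

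$$at\le\operatorname{Ave}\sum_{i\in B}\Big|f_i^*\Big(\sum_{n\in A}\varepsilon_ne_n\Big)\Big|\le11C\psi(ma)\varphi(a)\le22Ca.$$

Thus $2t\le44C$. ■

## 5. Bases of the Dual Spaces

We keep the assumptions of Section 4 until Theorem 5.4. Suppose that $P$ is a bounded projection of $X_\tau^*$ onto an infinite-dimensional subspace with an almost greedy basis $(f_i^*)$. Its fundamental function $\theta$ is unbounded, since otherwise $(f_i^*)$ would span a copy of $c_0$. By reflexivity there is a bounded sequence $(f_i)\subset X_\tau$ such that

$$Px^*=\sum_ix^*(f_i)f_i^*.$$

We again write $h(n)=\sup_i|f_i^*(e_n)|$.

**Lemma 5.1.** *There are $\delta>0$ and a map $\pi:\mathbf N\to\mathbf N$, with fibers of bounded cardinality, such that*

$$|e_{\pi(i)}^*(f_i)|\ge\delta,\qquad|f_i^*(e_{\pi(i)})|\ge\delta,\qquad i\in\mathbf N.$$

*Moreover, $(f_i^*)$ satisfies (4.8) for some $C$.*

**Proof.** Theorem 2.1(2) gives

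$$\Big\|\sum_{i\in A}\pm f_i\Big\|\lesssim\sum_{m\le|A|}\frac1{\theta(m)}=o(|A|).$$

Thus $(f_i)$ is slow. By Lemma 4.2 there is $\eta>0$ such that $f_i^*(f_i-f_i^{[\eta]})\ge1/2$ for all $i$. By (4.3), both the number and the size of the nonzero coordinates of $f_i-f_i^{[\eta]}$ are bounded independently of $i$. At one such coordinate $\pi(i)$, the number $|f_i^*(e_{\pi(i)})|$ is therefore bounded below, while $|e_{\pi(i)}^*(f_i)|>\eta$. This gives $\delta$. If $\pi^{-1}(n)$ contains $r$ points, then Theorem 2.1(2), applied to $Pe_n^*$, gives $\theta(r)\lesssim1$. Hence the fibers have bounded cardinality.

Given $m$, take $k$ with $N_{k-1}\le m\le N_k$. Choose $i_1,\dots,i_m$ so that the points $\pi(i_l)$ lie in distinct $k$-intervals. By (4.2), every functional $x^*=\sum_l\varepsilon_le_{\pi(i_l)}^*$ has norm at most $\psi(m)$. For each $l$ we have $|x^*(f_{i_l})|\ge\delta$ for at least half of the choices of signs. Hence some choice gives this inequality for at least $m/2$ indices $l$. By Theorem 2.1(2),

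$$\theta(m)\le2\theta(\lceil m/2\rceil)\lesssim\psi(m).$$

Now (4.8) follows from (2.1). ■

For $X_0$ we use the diagonal argument familiar from the study of uniqueness of unconditional bases. See [12, Proposition 1.c.8], and [2] for uniqueness questions about greedy bases.

**Theorem 5.2.** *The space $X_0^*$ has no greedy basis.*

**Proof.** Suppose $(f_i^*)$ is a greedy basis of $X_0^*$. Then $(f_i)$ is an unconditional basis of $X_0$. Partition $\mathbf N$ into sets $J_1,\dots,J_L$ on each of which $\pi$ is injective. For a finite set $A\subset J_s$,

$$\sum_{i\in A}c_ie_{\pi(i)}^*(f_i)e_{\pi(i)}=\operatorname{Ave}\sum_{l\in A}\varepsilon_le_{\pi(l)}^*\Big(\sum_{i\in A}\varepsilon_ic_if_i\Big)e_{\pi(l)}.$$

Unconditionality and Lemma 5.1 give $\|\sum_{i\in A}c_ie_{\pi(i)}\|\lesssim\|\sum_{i\in A}c_if_i\|$. Exchanging the two bases gives the reverse inequality. Thus the operators

$$\Lambda_sx=\sum_{i\in J_s}f_i^*(x)e_{\pi(i)}$$

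are bounded, and $\|x\|\lesssim\sum_s\|\Lambda_sx\|$.

Each sequence $(\Lambda_se_n)_n$ is slow, and $\|\Lambda_se_n\|_\infty\le h(n)$. If $h(n)\to0$ along a subsequence, Lemma 4.2 would give $\|e_n\|\to0$ along that subsequence. Therefore $\liminf h(n)>0$, which contradicts Lemma 4.3(1). ■

By Theorem 3.2, $X_0^*$ does have an almost greedy basis. Its construction began with a sparse complemented subsequence of $(e_n)$. The operators $D_j$ rule this out in $X_1$: they force asymptotically bounded maps to commute approximately with the shift.

**Theorem 5.3.** *No infinite-dimensional complemented subspace of $X_1^*$ has an almost greedy basis.*

**Proof.** Suppose otherwise, and take $(f_i^*)$ and $(f_i)$ as above.

*Step 1. An asymptotically bounded map.* By Lemma 4.3(2), there are a constant $C$ and a nondecreasing sequence of positive integers $m_n\to\infty$ such that

$$\sum_{i\in B}|f_i^*(e_n)|\le C\qquad\text{if }|B|\le m_n.$$

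By (4.8), $f_i^*(e_n)\to0$ as $i\to\infty$. Let $B_n$ index the $m_n$ largest of these numbers in modulus, and define a linear map $Q:c_{00}\to X_1$ by

$$Qe_n=\sum_{i\in B_n}f_i^*(e_n)f_i.$$

If $x\in c_{00}$ is supported beyond $M$, then

$$\sum_i|f_i^*(Qx)|\le C\|x\|_1,\qquad\sup_i|f_i^*(x-Qx)|\le C\|x\|_1/m_M. \tag{5.1}$$

We next use a splitting like that in the proof of [8, Theorem 5.4]. Let $x\in X_1$, $z\in\operatorname{span}(f_i)$, and $\|x^*\|\le1$. If $g^*$ is the $m$th greedy sum of $Px^*$, then

$$x^*(z)=g^*(x)-g^*(x-z)+(x^*-g^*)(z).$$

Quasi-greediness and Theorem 2.1(2) therefore give a constant $K$ such that

$$\|z\|\le K\Big(\|x\|+m\sup_i|f_i^*(x-z)|+\frac1{\theta(m)}\sum_i|f_i^*(z)|\Big). \tag{5.2}$$

Take $z=Qx$ and $m=\lceil\sqrt{m_M}\rceil$. By (5.1), there are numbers $\gamma_M\to0$ such that

$$\|Qx\|\le K\|x\|+\gamma_M\|x\|_1\qquad\text{if }x\in c_{00}\text{ is supported beyond }M. \tag{5.3}$$

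Taking instead $x=0$ and $z=Qe_n$ in (5.2) gives

$$\|Qe_n\|\le Kmh(n)+KC/\theta(m),\qquad m,n\in\mathbf N. \tag{5.4}$$

By (5.3) and (4.6), $(Qe_n)$ is slow. Also $\|Qe_n\|\gtrsim h(n)$, and $\limsup h(n)>0$ by Lemma 5.1. Lemma 4.2 now yields

$$\limsup_n\|Qe_n\|_\infty>0. \tag{5.5}$$

*Step 2. The four kernels.* Let $D$ be one of the four operators $D_j$. If $D$ selects the coordinates of one parity, put $z_n=e_n$ for $n$ of the other parity. If $D$ takes the differences $x_n-x_{n+1}$ for $n$ of one parity, put $z_n=e_n+e_{n+1}$ for those $n$. In either case the $z_n$ are disjointly supported and $Dz_n=0$. We claim that

$$\|DQz_n\|_\infty\to0. \tag{5.6}$$

Otherwise there are $\beta>0$ and infinitely many $n$ for which $|(DQz_n)_{s(n)}|>\beta$ at some coordinate $s(n)$. Since $(Qz_n)$ is weakly null, we may assume that the $s(n)$ are distinct. Fix $j$ with $D_j=D$, and fix $M$. Choose disjoint sets $A_k>M$, $k\in F_j$, consisting of such indices $n$, with $|A_k|=N_k$. Consider

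$$x=\sum_{k\in F_j}\frac1{\varphi(N_k)}\sum_{n\in A_k}\varepsilon_nz_n.$$

For every set $A$ with $|A|\le m$,

$$\sum_{n\in A}|x_n|\le2\sum_{N_k\le m}\psi(N_k)+\frac m{\varphi(m)}\le5\psi(m).$$

Since $D_jx=0$, it follows that $\rho_j(x)\le5$. Write $k_0=\min F_j$ and $k_1=\max F_j$. We have $\|x\|_\infty\le1/\varphi(N_{k_0})$ and $\|x\|_1\le4\psi(N_{k_1})$. Using the first estimate of (4.4) at $k_0$ and the second at $k_1$, we obtain

$$\|x\|\le5+3+16=24.$$

On the other hand, (2.2) gives, for each $k\in F_j$,

$$\operatorname{Ave}\nu_k(Qx)\ge\frac1{\psi(N_k)}\sum_{n\in A_k}\operatorname{Ave}|(DQx)_{s(n)}|\ge\frac{N_k\beta}{\psi(N_k)\varphi(N_k)}=\beta.$$

Hence, by (5.3),

$$j\beta\le\operatorname{Ave}\|Qx\|\le24K+4\gamma_M\psi(N_{k_1}).$$

Letting $M\to\infty$ gives $j\beta\le24K$. Since $j$ can be arbitrarily large, this proves (5.6).

*Step 3. Propagation along intervals.* Put $q(s,n)=e_s^*(Qe_n)$. Applying (5.6) to the two selection operators gives

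$$\sup_{s\not\equiv n\ (\mathrm{mod}\ 2)}|q(s,n)|\to0.$$

Applying it to the two difference operators gives

$$\sup_{s\equiv n\ (\mathrm{mod}\ 2)}|q(s,n)+q(s,n+1)-q(s+1,n)-q(s+1,n+1)|\to0.$$

The two middle terms tend to zero uniformly, by the preceding limit. Consequently

$$\|Qe_{n+1}\|_\infty\ge\|Qe_n\|_\infty-o(1).$$

By (5.5), there is $\beta>0$ such that $\|Qe_n\|>\beta$ on arbitrarily long intervals. Fix $m$ with $KC/\theta(m)<\beta/2$. By (5.4), $h(n)>\beta/(2Km)$ on these intervals. This contradicts Lemma 4.3(1). ■

We can now answer the question of the Introduction.

**Theorem 5.4.** *Let $\varphi$ be any growth function. The following are equivalent*:

(1) *$\varphi$ has the URP.*

(2) *The dual of every reflexive space with a greedy $\varphi$-basis has a greedy basis.*

(3) *The dual of every reflexive space with an almost greedy $\varphi$-basis has an almost greedy basis.*

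*The following are also equivalent*:

(4) *$\varphi(n)=o(n)$.*

(5) *The dual of every reflexive space with a greedy $\varphi$-basis has an almost greedy basis.*

**Proof.** In a reflexive space, the dual basis is a basis of the whole dual. Hence (1) implies (2) and (3) by Theorem 2.1, and (4) implies (5) by Theorem 3.2.

If (4) fails, then $\psi$ is bounded, and $(t_j)$ is a greedy $\varphi$-basis of $T$. If $T^*$ had an almost greedy basis, its dual basis would be slow in $T$, by the first estimate in the proof of Lemma 5.1. But a seminormalized weakly null sequence in $T$ has a subsequence equivalent to a block basis, and by (4.1) this cannot be slow. Thus (2), (3), and (5) all fail.

If (4) holds and (1) fails, then Proposition 4.1 and Theorems 5.2 and 5.3 show that (2) and (3) fail. ■

**Remark 5.5.** For every $\varphi(n)=o(n)$ failing the URP, Theorem 3.2 is sharp in two respects. The space $X_0$ shows that the basis it produces cannot always be unconditional. The space $X_1$ shows that the greedy basis in its hypothesis cannot be replaced by an almost greedy one.

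## References

1. F. ALBIAC, J. L. ANSORENA, G. BELLO, P. WOJTASZCZYK (2023): *Existence of almost greedy bases in mixed-norm sequence and matrix spaces, including Besov spaces*. Constr. Approx., DOI 10.1007/s00365-023-09662-0.
2. F. ALBIAC, J. L. ANSORENA, S. J. DILWORTH, D. KUTZAROVA (2015): *Existence and uniqueness of greedy bases in Banach spaces*. arXiv:1505.08119.
3. F. ALBIAC, J. L. ANSORENA, S. J. DILWORTH, D. KUTZAROVA (2019): *Building highly conditional almost greedy and quasi-greedy bases in Banach spaces*. J. Funct. Anal., **276**:1893–1924.
4. A. BRUNEL, L. SUCHESTON (1974): *On B-convex Banach spaces*. Math. Systems Theory, **7**:294–299.
5. P. G. CASAZZA, T. J. SHURA (1989): Tsirelson's Space. Lecture Notes in Mathematics, No. 1363. Berlin: Springer-Verlag.
6. W. J. DAVIS, T. FIGIEL, W. B. JOHNSON, A. PEŁCZYŃSKI (1974): *Factoring weakly compact operators*. J. Funct. Anal., **17**:311–327.
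7. S. J. DILWORTH, N. J. KALTON, D. KUTZAROVA (2003): *On the existence of almost greedy bases in Banach spaces*. Studia Math., **159**:67–101.
8. S. J. DILWORTH, N. J. KALTON, D. KUTZAROVA, V. N. TEMLYAKOV (2003): *The thresholding greedy algorithm, greedy bases, and duality*. Constr. Approx., **19**:575–597.
9. S. J. DILWORTH, D. MITRA (2001): *A conditional quasi-greedy basis of $l_1$*. Studia Math., **144**:95–100.
10. I. M. GELFAND, V. A. PONOMAREV (1972): *Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space*. Colloq. Math. Soc. János Bolyai, **5**:163–237.
11. S. V. KONYAGIN, V. N. TEMLYAKOV (1999): *A remark on greedy approximation in Banach spaces*. East J. Approx., **5**:365–379.
12. J. LINDENSTRAUSS, L. TZAFRIRI (1977): Classical Banach Spaces I, Sequence Spaces. Berlin: Springer-Verlag.
13. P. OSWALD (2001): *Greedy algorithms and best $m$-term approximation with respect to biorthogonal systems*. J. Fourier Anal. Appl., **7**:325–341.
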